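# Utility-Free Bounds on the Price of Welfare Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much wealth an infinitely lived investor loses when her continuation utility must never fall below a fixed level. Her utility function is arbitrary, subject to standard concavity and finiteness assumptions. In the Black–Scholes model of Jeon and Kwak (2022), we find the best possible lower bound on her certainty-equivalent wealth at every multiple of the minimum feasible wealth. In particular, keeping a welfare level at all dates costs at most an explicit constant times the cost of reaching it at date zero. In a complete Lévy market with interest rate $r$, discount rate $\beta$ and Sharpe ratio $\theta$ satisfying $\beta+\theta^2\ge 2r$, this cost ratio is at most $(\beta+\theta^2)/r$, and no smaller constant works for all such markets. When $\beta+\theta^2<2r$, the ratio is less than 2. Two examples show that no bound in terms of $(r,\beta,\theta)$ survives if the market is incomplete or if its Sharpe ratio can change.

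**Keywords:** consumption and investment, welfare constraints, general utility, sharp bounds, Wiener–Hopf factorization, incomplete markets

## 1 Introduction

An investor faces a welfare constraint if her continuation utility has to stay at or above a fixed level $P$ at every date. Jeon and Kwak (2022) solved her infinite-horizon problem in a Black–Scholes market for a general utility function. They showed that the constraint creates a minimum wealth level, which is determined by an integral equation and rises with $P$. This paper asks how expensive the constraint can be. We find the best utility-free lower bound on their value function, measured in units of wealth, and we construct examples that show where bounds of this kind stop.

Let $w_0$ be the least wealth that delivers utility $P$ at date zero, and let $\bar w$ be the least wealth that delivers it at all dates. Let $m(w)$ be the wealth that makes an unconstrained investor as well off as a constrained investor with wealth $w\ge\bar w$. Under Assumptions 1–3 below, we obtain three results.

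First, consider the Black–Scholes market, with characteristic roots $n_1>1$ and $n_2<0$. Then

$$\frac{\bar w}{w_0}\le \frac{n_1}{n_1-1}\Big(\frac{n_1}{n_1-n_2}\Big)^{-1/n_2},$$

and the constant cannot be lowered. This is one point of an explicit curve that bounds $m(w)/\bar w$ from below and is sharp at every value of $w/\bar w$ (Theorem 1). We also find the sharp curve for investors whose relative risk aversion is at least a given number. The loss $(w-m(w))/\bar w$ decays as a power of $w/\bar w$, uniformly in the utility function.

Second, consider complete markets whose log state price density is a Lévy process. The worst ratio $\bar w/w_0$ is finite in each of them, and we give an exact formula for it. If $\beta+\theta^2\ge2r$, its supremum over all such markets with Sharpe ratio $\theta$ is exactly $(\beta+\theta^2)/r$. Over this class of markets the worst loss does not decay with $w/\bar w$ at all (Theorem 2). For $\beta+\theta^2<2r$ we prove upper and lower bounds, which do not coincide.

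Third, the ratio can be arbitrarily large in an incomplete market with one stock, i.i.d. returns and an arbitrarily small Sharpe ratio. It is also unbounded in a complete Brownian market whose Sharpe ratio may drop once, by an arbitrarily small amount (Theorem 3).

Our method is to sample the state price at an independent exponential time and split it into its two Wiener–Hopf factors. An unconstrained investor adapts her consumption to both factors, whereas an investor at the minimum wealth adapts it to only one. The price of the constraint is thus the value of observing the other factor. In the Black–Scholes market that factor has a Pareto law, which leads to a differential inequality for $m$.

The closest work is Jeon and Kwak (2022). Ha et al. (2026) treat time-dependent floors on a finite horizon for power utility. Grochulski and Zhang (2011) and Miao and Zhang (2015) study related participation constraints. Cumulative multipliers go back to the work of He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998) on borrowing constraints; Ferrari and Schütz (2026) add a stochastic Sharpe ratio to that problem. These papers characterize optimal plans. We know of no earlier sharp bound on the cost of the constraint that is uniform in the utility function.

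Several of our tools are borrowed. The Wiener–Hopf factorization was applied to related monotone control problems by Bank and Riedel (2001), Riedel (2009) and Riedel and Su (2011). We also use the quantile pricing of Dybvig (1988), the comparison of risk aversion of Pratt (1964), and the device of squaring a reflected random walk from Kingman (1962).

Section 2 sets up the model and Section 3 reduces it to a static one. Sections 4 and 5 give the bounds for Black–Scholes and Lévy markets. Section 6 contains the examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Model

**Financial Market:** The interest rate $r>0$ and the discount rate $\beta>0$ are constant. The filtration satisfies the usual conditions, and $\mathcal F_0$ is trivial. A *plan* is a nonnegative progressively measurable process $c$.

A *complete Lévy market* is given by a state price density $H>0$ such that $\log H$ is a Lévy process for this filtration and $\mathbb E H_t=e^{-rt}$. A plan can be financed from wealth $w$ if and only if

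$$\Pi(c):=\mathbb E\int_0^\infty H_tc_t\,dt\le w .$$

Wealth includes capitalized income, so $w=x+\epsilon/r$ for financial wealth $x$ and a constant wage $\epsilon$. We put $Y_t=e^{\beta t}H_t$.

The *Sharpe ratio* $\theta$ of the market is defined by $\mathbb E[(e^{rt}H_t)^2]=e^{\theta^2t}$. It is the largest instantaneous Sharpe ratio of a traded claim (Hansen and Jagannathan, 1991). The *Black–Scholes market* has $H_t=\exp(-(r+\theta^2/2)t-\theta B_t)$, with $B$ a Brownian motion. For $0<\theta<\infty$, we write $n_1>1$ and $n_2<0$ for the roots of

$$q_\theta(n)=\tfrac12\theta^2n(n-1)+(\beta-r)n-\beta .$$

**Preference:** We impose three assumptions on the utility function $u$ and the level $P$.

**Assumption 1.** *The function $u:(0,\infty)\to\mathbb R$ is $C^1$, strictly increasing and strictly concave, and $u'(\infty)=0$.*

Set $u(0)=u(0+)$, which may be $-\infty$. Let $I$ be the inverse of $u'$, with $I(z)=0$ for $z\ge u'(0)$. The conjugate $\tilde u(z)=\sup_{c\ge0}(u(c)-zc)=u(I(z))-zI(z)$ satisfies $\tilde u'=-I$.

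**Assumption 2.** *For every $y>0$, $\ \mathbb E\int_0^\infty e^{-\beta t}\tilde u(yY_t)^+dt<\infty$.*

**Assumption 3.** *$u(0)<\beta P<u(\infty)$.*

**Remark 1.** In the Black–Scholes market these are equivalent to the assumptions of Jeon and Kwak (2022), except that we also allow $u(0)=-\infty$. Every utility function that is bounded above satisfies Assumption 2.

**Welfare Constraint:** If $\Pi(c)<\infty$, the inequality $u(c_t)\le\tilde u(Y_t)+Y_tc_t$ shows that

$$W_t(c)=\mathbb E\Big[\int_t^\infty e^{-\beta(s-t)}u(c_s)\,ds\,\Big|\,\mathcal F_t\Big]$$

is well defined in $[-\infty,\infty)$. The plan is *acceptable* if $W_t(c)\ge P$ a.s. for every $t\ge0$. Define

$$w_0=\inf\{\Pi(c):W_0(c)\ge P\},\qquad \bar w=\inf\{\Pi(c):c\text{ is acceptable}\}.$$

Let $V_0(w)$ be the supremum of $W_0(c)$ over plans with $\Pi(c)\le w$. Let $V(w)$ be the same supremum over acceptable plans. For $w\ge\bar w$, the *certainty-equivalent wealth* $m(w)$ is defined by $V_0(m(w))=V(w)$.

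**Problem 1.** *Find the best lower bound on $m(w)/\bar w$ in terms of $w/\bar w$ that holds for all $(u,P)$ satisfying Assumptions 1–3. In particular, find*

$$\kappa:=\sup_{u,P}\ \bar w/w_0 .$$

## 3 A Static Representation

Let $T$ be an independent exponential time with rate $\beta$. Then $\beta W_0(c)=\mathbb E u(c_T)$ and $\beta\Pi(c)=\mathbb E[Y_Tc_T]$. Put

$$S_t=\sup_{s\le t}Y_s,\qquad D_t=Y_t/S_t,\qquad S=S_T,\qquad D=D_T .$$

We use the Wiener–Hopf factorization in the following form: *$S$ and $D$ are independent, and $D$ has the law of $\inf_{t\le T}Y_t$* (Greenwood and Pitman, 1980; Bertoin, 1996, Chapter VI). Since $\mathbb E[SD]=\mathbb EY_T=\beta/r$, we have

$$M:=\mathbb ES=\frac{\beta}{r\,\mathbb ED}<\infty. \tag{1}$$

For $z>0$, define

$$f(z)=\beta^{-1}\mathbb E[D\,I(zD)],\qquad g(z)=\beta^{-1}\mathbb E[u(I(zD))].$$

Let $\nu$ solve $g(\nu)=P$, and for $0<y\le\nu$ define

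$$\begin{aligned}C(y)&=\mathbb E[Sf(yS\wedge\nu)],& G(y)&=\mathbb E[g(yS\wedge\nu)],\\ C_0(y)&=\mathbb E[Sf(yS)],& G_0(y)&=\mathbb E[g(yS)].\end{aligned}$$

**Proposition 1.** *In a complete Lévy market, under Assumptions 1–3, the number $\nu$ exists and is unique, and $\bar w=Mf(\nu)$.*

*(a) Each $w\ge\bar w$ equals $C(y)$ for a unique $y\in(0,\nu]$, and $V(w)=G(y)$. The plan*

$$c^y_t=I\big(D_t\,(yS_t\wedge\nu)\big)$$

*is optimal, and its wealth process stays at or above $\bar w$.*

*(b) There is a unique $y_0\in(0,y]$ with $G_0(y_0)=G(y)$. The function $m$ is $C^1$ on $[\bar w,\infty)$, and*

$$m(w)=C_0(y_0),\qquad m'(w)=y/y_0\ge1,\qquad m(\bar w)=w_0>0 .$$

*Proof.* See Appendix A. □

In the Black–Scholes market, part (a) is a restatement of the solution of Jeon and Kwak (2022). There $\nu$ is their free boundary, and $\bar w=\bar x+\epsilon/r$ in their notation.

## 4 The Sharp Lower Bound in the Black–Scholes Market

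For $\gamma\ge0$, let $\mathcal U_\gamma$ be the class of functions satisfying Assumptions 1 and 2 for which $c^\gamma u'(c)$ is nonincreasing. For smooth $u$, this means that relative risk aversion is at least $\gamma$. The class $\mathcal U_0$ imposes no further restriction.

Given $b>0$, put $\ell=n_1+b-1$. For $0<\zeta\le1$, let

$$A(\zeta)=\frac{(n_1-1)\zeta^{-b}+b\,\zeta^{n_1-1}}{\ell},\qquad R(\zeta)=\Big(1+\frac{b-1}{n_1}\zeta^{\ell}\Big)^{1/(b-1)} .$$

The function $A$ decreases strictly from $\infty$ to $1$. We may therefore define $\Phi_b$ on $[1,\infty)$ by

$$\Phi_b(A(\zeta))=\frac{n_1-1}{\ell}\Big(\frac{R(\zeta)}{\zeta}\Big)^b, \tag{2}$$

and we put

$$\kappa_b=\frac1{\Phi_b(1)}=\frac{n_1}{n_1-1}\Big(\frac{n_1}{n_1+b-1}\Big)^{1/(b-1)} .$$

At $b=1$ these formulas are read as limits, so that $R(\zeta)=\exp(\zeta^{n_1}/n_1)$.

**Theorem 1.** *Consider the Black–Scholes market with $\theta>0$. Let $\gamma\ge0$ and $b=\min\{1/\gamma,\,1-n_2\}$. For every $u\in\mathcal U_\gamma$, every $P$ satisfying Assumption 3 and every $w\ge\bar w$,*

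$$V(w)\ \ge\ V_0\big(\bar w\,\Phi_b(w/\bar w)\big). \tag{3}$$

*For each $a\ge1$, the infimum of $m(a\bar w)/\bar w$ over these $(u,P)$ equals $\Phi_b(a)$. In particular, the supremum of $\bar w/w_0$ over them is $\kappa_b$, and $\kappa=\kappa_{1-n_2}$.*

*Proof.* See Appendix B. □

If $\gamma>1/(1-n_2)$, constant relative risk aversion $\gamma$ gives equality in (3). Otherwise the bound is approached by power utilities whose risk aversion decreases to $1/(1-n_2)$, where the unconstrained value becomes infinite.

**Remark 2.** Expanding (2) at $\zeta=0$ gives

$$a-\Phi_b(a)\sim\frac{b}{n_1\ell}\Big(\frac{n_1-1}{\ell a}\Big)^{(n_1-1)/b}\qquad(a\to\infty).$$

Over $\mathcal U_0$, the worst value of $(w-m(w))/\bar w$ therefore has exact order $(\bar w/w)^{(n_1-1)/(1-n_2)}$.

## 5 Complete Markets with Jumps

For a nonnegative integrable random variable $\xi$ with quantile function $Q_\xi$, put $\Lambda_\xi(p)=\int_0^pQ_\xi(x)\,dx$. For $0<\theta<\infty$, define

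$$K=\begin{cases}(\beta+\theta^2)/r&\text{if }\beta+\theta^2\ge2r,\\[2pt] n_1/(n_1-1)&\text{if }\beta+\theta^2<2r.\end{cases}$$

In the second case $K<2$.

**Theorem 2.**

*(a) In every complete Lévy market,*

$$\kappa=M\sup_{0<p\le1}\frac{\Lambda_D(p)}{\Lambda_{SD}(p)}\le M<\infty .$$

*Under Assumptions 1–3, $\ w-m(w)\le(1-1/\kappa)\,\bar w$ for all $w\ge\bar w$.*

*(b) If the market has Sharpe ratio $\theta\in(0,\infty)$, then $\kappa\le M\le K$.*

*(c) Let $\theta>0$ with $\beta+\theta^2>r$, and let $a\ge1$ and $\eta>0$. There are a complete one-stock Poisson market with Sharpe ratio $\theta$, a bounded $u$ and a level $P$, satisfying Assumptions 1–3, such that at $w=a\bar w$*

$$w-m(w)\ge\Big(1-\frac r{\beta+\theta^2}-\eta\Big)\bar w .$$

*Consequently, if $\beta+\theta^2\ge2r$, the bound $w-m(w)\le(1-1/K)\bar w$ is sharp over complete Lévy markets with Sharpe ratio $\theta$, at every value of $w/\bar w$.*

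*Proof.* See Appendix C. □

The theorem also bounds the cost of a borrowing constraint.

**Corollary 1.** *Consider a complete Lévy market with Sharpe ratio $\theta\in(0,\infty)$, and let Assumptions 1 and 2 hold. An investor with financial wealth $x\ge0$ and wage $\epsilon>0$ can obtain utility at least $V_0(x+\epsilon/(rK))$ while keeping her financial wealth nonnegative.*

*Proof.* See Appendix C. □

When $\beta+\theta^2\ge2r$, a wage that cannot be pledged is thus worth at least its present value at the rate $\beta+\theta^2$.

## 6 Examples and Implications

Take the baseline market of Jeon and Kwak (2022), in which $r=0.03$, $\beta=0.04$ and $\theta=2/15$. Then $n_1\approx2.060$ and $n_2\approx-2.185$. Theorem 1 gives the following worst cases, where the loss is $1-m(w)/w$.

| Class | $\sup\bar w/w_0$ | Loss at $\bar w$ | Loss at $2\bar w$ | Loss at $5\bar w$ |
|---|---|---|---|---|
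| $\mathcal U_0$ | 1.396 | 28.4% | 9.6% | 2.7% |
| $\mathcal U_1$ | 1.196 | 16.4% | 2.9% | 0.4% |
| $\mathcal U_2$ | 1.115 | 10.3% | 0.8% | below 0.1% |

Over all complete Lévy markets with the same $(r,\beta,\theta)$, Theorem 2 places the supremum of $\kappa$ between $1.925$ and $1.944$.

We now show that neither completeness nor the Lévy property can be dropped from Theorem 2(b). Fix $r,\beta,\theta>0$.

**Example 1 (an incomplete market).** Let $N^+$ and $N^-$ be independent Poisson processes of rate $\lambda=\theta^2$ that generate the filtration, and let $0<\delta<1$. There is one stock, with excess return $dN^+_t-\delta\,dN^-_t$. A strategy is a plan $c$ together with a predictable holding $\pi$ such that the wealth

$$dX_t=(rX_t-c_t)\,dt+\pi_t\,(dN_t^+-\delta\,dN_t^-)$$

stays nonnegative. Here $w_0$ and $\bar w$ are the infima of $X_0$ over strategies with $W_0(c)\ge P$ and over acceptable strategies, respectively.

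The stock has Sharpe ratio $\theta(1-\delta)/\sqrt{1+\delta^2}<\theta$. The risk-neutral intensities $\lambda\delta(1+\delta)/(1+\delta^2)$ for $N^+$ and $\lambda(1+\delta)/(1+\delta^2)$ for $N^-$ define a complete Lévy market that contains the stock and has the same Sharpe ratio. Theorem 2 applies to this completion, and in particular $w_0>0$.

**Example 2 (a Sharpe ratio that may drop).** Let $0<\theta'<\theta$. Consider the complete Brownian market whose market price of risk is $\theta'$ after date 1 on the event $\{B_1<0\}$, and $\theta$ otherwise.

**Theorem 3.** *Let $0<k<\infty$.*

*(a) There are a bounded $u$ and a level $P$, satisfying Assumptions 1 and 3, such that $\bar w>kw_0$ in Example 1 for all sufficiently small $\delta$.*

*(b) In Example 2 with $P=1$, there is a power utility with finite unconstrained value for which $\bar w>kw_0$.*

*Proof.* See Appendix D. □

In Example 1, a small stake can win enough to finance a high level of consumption forever. An unconstrained investor who can afford $i$ stakes loses them all with probability $2^{-i}$. A constrained investor at her minimum wealth can stake only accrued interest. If that wealth is $k$ times as large, she still misses a winning jump with probability of order $1/(ki)$, which exceeds $2^{-i}$ for large $i$.

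## 7 Concluding Remarks

In a complete Lévy market, the price of a welfare constraint is bounded uniformly over the utility functions considered here. We have found the exact worst case at every wealth level in the Black–Scholes market. We have also found it over all complete Lévy markets with a given Sharpe ratio when $\beta+\theta^2\ge2r$. The bound in terms of the Sharpe ratio fails under incompleteness and under a changing Sharpe ratio.

One case remains open. When $\beta+\theta^2<2r$, the supremum of $\kappa$ over complete Lévy markets with Sharpe ratio $\theta$ lies between $\max\{\kappa_{1-n_2},(\beta+\theta^2)/r\}$ and $n_1/(n_1-1)$. We have not determined its value.

## References

Bank, P. and Riedel, F. (2001). Optimal consumption choice with intertemporal substitution. *Annals of Applied Probability*, 11:750–788.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

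Dybvig, P. (1988). Distributional analysis of portfolio choice. *Journal of Business*, 61:369–393.

El Karoui, N. and Jeanblanc-Picqué, M. (1998). Optimization of consumption with labor income. *Finance and Stochastics*, 2:409–440.

Ferrari, G. and Schütz, T. N. (2026). Optimal consumption and portfolio choice with no-borrowing constraint in the Kim–Omberg model: the complete market case. arXiv:2603.02820.

Greenwood, P. and Pitman, J. (1980). Fluctuation identities for Lévy processes and splitting at the maximum. *Advances in Applied Probability*, 12:893–902.

Grochulski, B. and Zhang, Y. (2011). Optimal risk sharing and borrowing constraints in a continuous-time model with limited commitment. *Journal of Economic Theory*, 146:2356–2388.

Ha, G., Jeon, J., and Kim, T. (2026). Consumption and investment when welfare floors change over time. arXiv:2610.09263.

Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy*, 99:225–262.

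He, H. and Pagès, H. (1993). Labor income, borrowing constraints, and equilibrium asset prices. *Economic Theory*, 3:663–696.

Jeon, J. and Kwak, M. (2022). Optimal consumption and investment with welfare constraints. Manuscript dated May 26, 2022.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324.

Merton, R. (1969). Lifetime portfolio selection under uncertainty: the continuous-time case. *Review of Economics and Statistics*, 51:247–257.

Miao, J. and Zhang, Y. (2015). A duality approach to continuous-time contracting problems with limited commitment. *Journal of Economic Theory*, 159:929–988.

Pratt, J. (1964). Risk aversion in the small and in the large. *Econometrica*, 32:122–136.

Riedel, F. (2009). Optimal consumption choice with intolerance for declining standard of living. *Journal of Mathematical Economics*, 45:449–464.

Riedel, F. and Su, X. (2011). On irreversible investment. *Finance and Stochastics*, 15:607–633.

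## Appendix

### A Proof of Proposition 1

**Step 1: The auxiliary functions.** We have $u(I(z))\ge\tilde u(z)\ge u(1)-z$. Since $Y$ is right-continuous and $T$ can be arbitrarily small, $\mathbb P(S\le a)>0$ for every $a>1$. By independence and Assumption 2,

$$\mathbb P(S\le2)\,\mathbb E\tilde u(zD)^+\le\mathbb E\tilde u(zSD/2)^+<\infty .$$

Hence $F(z):=\beta^{-1}\mathbb E\tilde u(zD)$ is finite. The inequality $zI(z)\le2(\tilde u(z/2)-\tilde u(z))$ shows that $f$ is finite, and so is $g=F+zf$. Both $f$ and $g$ are continuous and nonincreasing. Fubini's theorem gives

$$F'=-f,\qquad dg(z)=z\,df(z), \tag{4}$$

the second identity being one of Stieltjes measures.

By monotone convergence, $f(0+)=\infty$, $f(\infty)=0$, $\beta g(0+)=u(\infty)$ and $\beta g(\infty)=u(0)$. Thus $g(\nu)=P$ has a solution. At any solution, $I(\nu D)>0$ with positive probability. So $f$ and $g$ are strictly decreasing on $(0,\nu]$, and $\nu$ is unique.

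By (1) and the bound $\beta g(z)\ge u(1)-z$, the functions $C,G,C_0,G_0$ are finite and continuous on $(0,\nu]$. They are strictly decreasing there because $\mathbb P(S\le a)>0$ for $a>1$. Moreover, $C(0+)=C_0(0+)=\infty$ and $G_0(0+)=g(0+)$.

**Step 2: The plan $c^y$ is acceptable.** Put

$$1+Z_t=\max\{1,yS_t/\nu\},\qquad \Upsilon_t=\frac{yY_t}{1+Z_t}=D_t(yS_t\wedge\nu)\le\nu .$$

By independence of $S$ and $D$, the plan $c^y=I(\Upsilon)$ has price $C(y)$ and utility $G(y)$. With $Y'_s=Y_{t+s}/Y_t$ and $S'$ its running supremum,

$$\Upsilon_{t+s}=\Upsilon_tY'_s\big/\max\{1,\Upsilon_tS'_s/\nu\}.$$

Given $\mathcal F_t$, the continuation of $c^y$ is therefore a copy of $c^{\Upsilon_t}$. Its utility is $G(\Upsilon_t)\ge G(\nu)=P$, and its price is $C(\Upsilon_t)\ge C(\nu)$.

**Step 3: Optimality.** Let $c$ be acceptable with $\Pi(c)<\infty$. Then $u(c_T)$ is integrable. So $W(c)$ has a right-continuous version, and $W_\tau(c)\ge P$ on $\{\tau<\infty\}$ for every stopping time $\tau$. By the definition of $I$,

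$$(1+Z_T)u(c_T)-yY_Tc_T\le(1+Z_T)u(c^y_T)-yY_Tc^y_T. \tag{5}$$

The terms on the right are integrable, since $1+Z_T\le S$ and $I(\nu D)\le c_T^y\le I(yD)$. Hence $Z_Tu(c_T)^+$ is integrable. With $\tau_z=\inf\{t:Z_t>z\}$, Fubini's theorem gives

$$\mathbb E[Z_T(u(c_T)-\beta P)]=\beta\int_0^\infty\mathbb E\big[e^{-\beta\tau_z}(W_{\tau_z}(c)-P);\ \tau_z<\infty\big]dz\ge0 .$$

For $c^y$ the left side vanishes, because $Z_T$ is a function of $S$, $c_T^y=I(\nu D)$ on $\{Z_T>0\}$, and $g(\nu)=P$. Subtracting $\beta PZ_T$ from both sides of (5) and taking expectations, we obtain

$$W_0(c)\le G(y)+y\,(\Pi(c)-C(y)). \tag{6}$$

At $y=\nu$ this gives $\Pi(c)\ge C(\nu)$, so $\bar w=C(\nu)=Mf(\nu)$. For general $y$ it gives $V(C(y))=G(y)$. This proves (a).

**Step 4: The function $m$.** By (6), $C^{-1}(w)$ is a supergradient of $V$ at $w$. It is continuous in $w$, so $V$ is $C^1$ with $V'=C^{-1}$.

Taking $Z=0$ and the plan $I(yY_t)$ in (5) gives (6) with $(G_0,C_0)$ in place of $(G,C)$, for all plans of finite price. Hence $V_0(C_0(y))=G_0(y)$ and $V_0'=C_0^{-1}$ on $[C_0(\nu),\infty)$. Being concave, $V_0$ is then strictly increasing everywhere.

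Since $G_0(y)\le G(y)<G_0(0+)$, the number $y_0\le y$ exists and is unique. The formulas for $m$ and $m'$ follow from $m=V_0^{-1}\circ V$. Finally, $V(\bar w)=P$ gives $m(\bar w)=w_0$. □

### B Proof of Theorem 1

Write $n=n_1$ and $\rho_*=R(1)$. The hitting-time formulas for geometric Brownian motion give $\mathbb P(S>x)=x^{-n}$ for $x\ge1$, and $\mathbb P(D\le x)=x^{-n_2}$ for $0<x\le1$. Thus

$$M=\frac n{n-1},\qquad \rho_*^{\,b-1}=\frac\ell n,\qquad \kappa_b=\frac M{\rho_*}.$$

**Step 1: The function $z^bf(z)$ is positive and nondecreasing.** The law of $D$ gives

$$z^{1-n_2}f(z)=\frac{-n_2}\beta\int_0^zx^{-n_2}I(x)\,dx,$$

which settles the case $b=1-n_2$. If $b=1/\gamma$, then $u\in\mathcal U_\gamma$ implies that $u'(0)=\infty$ and that $zI(z)^\gamma$ is nondecreasing. So $z^bI(zD)$ is nondecreasing in $z$, and hence so is $z^bf(z)$.

**Step 2: The bound at $w=\bar w$.** Let $U(\xi)=\int_1^\xi x^{-1/b}dx$. By Step 1, $x\le\nu(f(x)/f(\nu))^{-1/b}$ for $x\le\nu$, and the reverse inequality holds for $x\ge\nu$. Integrating (4) from $\nu$ to $z$ yields

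$$g(z)-P\le\nu f(\nu)\,U\big(f(z)/f(\nu)\big)\qquad(z>0).$$

Let $G_0(y_0)=P$ and $\xi=f(y_0S)/f(\nu)$. Then $\mathbb EU(\xi)\ge0$ and $w_0=f(\nu)\mathbb E[S\xi]$.

Put $\xi_*=(S/\rho_*)^{-b}$. From $\mathbb ES^{1-b}=n/\ell$, and from $\mathbb E\log S=1/n$ when $b=1$, we get $\mathbb EU(\xi_*)=0$ and $\mathbb E[S\xi_*]=\rho_*$. Concavity gives

$$U(\xi)\le U(\xi_*)+(S/\rho_*)(\xi-\xi_*).$$

Taking expectations, we find $\mathbb E[S\xi]\ge\rho_*$. Therefore $m(\bar w)=w_0\ge\rho_*f(\nu)=\bar w\,\Phi_b(1)$.

**Step 3: A differential inequality.** We have $\mathbb E[S;S>x]=Mx^{1-n}$ for $x\ge1$. By (4) and Tonelli's theorem,

$$g(y)-G(y)=\int_y^\nu(y/z)^nz\,(-df(z)),\qquad Mf(y)-C(y)=M\int_y^\nu(y/z)^{n-1}(-df(z)).$$

The same identities hold for $G_0$ and $C_0$ with upper limit $\infty$. Hence

$$G(y)=F(y)+yC(y)/M,\qquad G_0(y)=F(y)+yC_0(y)/M .$$

Let $w$, $y$ and $y_0$ be as in Proposition 1, and put $\rho=y/y_0=m'(w)$. The equation $G(y)=G_0(y_0)$ becomes

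$$\rho w=m(w)+M\int_1^\rho f(y_0x)\,dx. \tag{7}$$

Let $J(\rho)=\int_1^\rho x^{-b}dx$, so that $J(\rho_*)=1/\ell$. Suppose that $1<\rho\le\rho_*$, and consider the probability densities

$$p_1(x)=\frac{x^{-b}}{J(\rho)}\mathbf 1_{\{x\le\rho\}},\qquad p_2(x)=\ell x^{-\ell-1}\qquad(x\ge1).$$

We have $p_1\ge p_2$ on $[1,\rho]$, because $1/J(\rho)\ge\ell$ and $b<\ell+1$. Beyond $\rho$ we have $p_1=0\le p_2$. The function $\phi(x)=x^bf(y_0x)$ is nondecreasing, so $\int(\phi-\phi(\rho))(p_1-p_2)\le0$. Since $m(w)=C_0(y_0)=(n/\ell)\int\phi\,p_2$, this says that

$$\int_1^\rho f(y_0x)\,dx\le\frac\ell n\,J(\rho)\,m(w).$$

This is also true for $\rho=1$. Substituting in (7), we obtain

$$\frac w{m(w)}\le\Theta(m'(w))\quad\text{whenever }m'(w)\le\rho_*,\qquad \Theta(\rho):=\frac1\rho\Big(1+\frac{\ell J(\rho)}{n-1}\Big). \tag{8}$$

The identity $\rho^{1-b}=1-(b-1)J(\rho)$ gives $\rho^2\Theta'(\rho)=b(1-\ell J(\rho))/(n-1)$. So $\Theta$ is strictly increasing on $[1,\rho_*]$.

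**Step 4: Comparison.** Differentiating $A$ and (2), we get

$$A'(\zeta)=\frac{b(n-1)}\ell\,\zeta^{-b-1}(\zeta^\ell-1),\qquad \frac d{d\zeta}\Phi_b(A(\zeta))=R(\zeta)A'(\zeta).$$

Also $J(R(\zeta))=R(\zeta)^{1-b}\zeta^\ell/n$, so

$$\Theta(R(\zeta))=R(\zeta)^{-b}\Big(1+\frac{b\zeta^\ell}{n-1}\Big)=\frac{A(\zeta)}{\Phi_b(A(\zeta))}.$$

Thus $m_*(w):=\bar w\,\Phi_b(w/\bar w)$ satisfies $1<m_*'(w)<\rho_*$ and $\Theta(m_*'(w))=w/m_*(w)$ for $w>\bar w$.

Suppose that $m(w)<m_*(w)$ at some $w>\bar w$. Either $m'(w)>\rho_*$, or (8) gives $\Theta(m'(w))>\Theta(m_*'(w))$. In both cases $m'(w)>m_*'(w)$. The continuous function $m-m_*$ is nonnegative at $\bar w$ by Step 2, and it has a positive derivative wherever it is negative. It is therefore never negative, which proves (3).

**Step 5: Sharpness.** First let $b=1/\gamma<1-n_2$, and take $u'(c)=c^{-1/b}$. Assumption 2 holds because $D$ has finite moments of every order greater than $n_2$. Now $f(z)=f(\nu)(z/\nu)^{-b}$. By (4), $g$ is affine in $z^{1-b}$, or in $\log z$ if $b=1$. Integration against the law of $S$ gives

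$$C(\zeta\nu)=\bar wA(\zeta),\qquad C_0(y_0)=\frac{n-1}\ell\,\bar w\,(y_0/\nu)^{-b},$$

$$\mathbb E(\zeta S\wedge1)^{1-b}=\frac{n\zeta^{1-b}+(b-1)\zeta^n}\ell,\qquad \mathbb E\log(\zeta S\wedge1)=\log\zeta+\frac{1-\zeta^n}n .$$

So $G_0(y_0)=G(\zeta\nu)$ means that $y_0=\zeta\nu/R(\zeta)$, and hence $m=m_*$.

If $b=1-n_2$, apply this computation with an exponent $b'<b$. The corresponding utility belongs to $\mathcal U_\gamma$, and $\Phi_{b'}(a)\to\Phi_b(a)$ as $b'\uparrow b$. □

### C Proofs of Theorem 2 and Corollary 1

For integers $j\ge1$, let $u_j(c)=c\,(1+c^j)^{-1/j}$. Since $u_j'(c)=(1+c^j)^{-1-1/j}$, this function satisfies Assumption 1. Moreover, $0\le u_j(c)\le\min\{c,1\}$, $u_j(1)=2^{-1/j}$ and $u_j(\infty)=1$.

**Lemma 1.** *Let $\xi>0$ be integrable, let $z>0$, and put $\hat c=I(z\xi)$. Suppose that $u(\hat c)$ and $\xi\hat c$ are integrable.*

*(i) If $h\ge0$ and $\int_0^1u(h)\ge\mathbb Eu(\hat c)$, then $\mathbb E[\xi\hat c]\le\int_0^1Q_\xi h$.*

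*(ii) If $u=u_j$ and $p=2^{1/j}\,\mathbb Eu_j(\hat c)\le1$, then $\mathbb E[\xi\hat c]\le\Lambda_\xi(p)$.*

*(iii) Every random variable $c\ge0$ satisfies $\mathbb E[\xi c]\ge\Lambda_\xi(\mathbb Eu_j(c))$.*

*Proof.* For (i), integrate $u(h)-zQ_\xi h\le\tilde u(zQ_\xi)$ over $(0,1)$. The right side has integral $\mathbb E[u(\hat c)-z\xi\hat c]$. For (ii), take $h=\mathbf 1_{(0,p)}$ in (i). For (iii), use $c\ge u_j(c)$ and the Neyman–Pearson inequality $\mathbb E[\xi\chi]\ge\Lambda_\xi(\mathbb E\chi)$, which holds for $0\le\chi\le1$. □

**(a):** Let $\kappa'$ denote the claimed value of $\kappa$. Since $SD\ge D$, we have $\kappa'\le M$.

Given $(u,P)$, let $G_0(y_0)=P$ and $h=I(y_0Q_{SD})$. Then $\int_0^1u(h)=\beta P$ and $\int_0^1Q_{SD}h=\beta w_0$. Since $h$ is nonincreasing,

$$\int_0^1Q_\xi h=\int_0^\infty\Lambda_\xi\big(\mathrm{Leb}\{h>x\}\big)\,dx$$

for every $\xi$. Lemma 1(i), with $\xi=D$ and $z=\nu$, now gives

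$$\beta\bar w=M\,\mathbb E[DI(\nu D)]\le M\int_0^1Q_Dh\le\kappa'\int_0^1Q_{SD}h=\kappa'\beta w_0 .$$

Conversely, fix $p\in(0,1]$ and take $u=u_j$ and $\beta P=2^{-1/j}p$. Parts (ii) and (iii) of Lemma 1 give

$$\bar w/w_0\ge M\Lambda_D(2^{-1/j}p)/\Lambda_{SD}(p).$$

Letting $j\to\infty$ proves that $\kappa=\kappa'$. Finally, $m'\ge1$ implies $w-m(w)\le\bar w-w_0\le(1-1/\kappa)\bar w$.

**(b):** Put $d_1=\mathbb ED$ and $d_2=\mathbb ED^2$. For a dyadic step $h>0$, let $\hat D_i=Y_{ih}/\max_{l\le i}Y_{lh}$. Then $\hat D_0=1$ and

$$\hat D_{i+1}=\min\{1,\ \hat D_i\,Y_{(i+1)h}/Y_{ih}\}.$$

Dropping the minimum can only increase the distance from 1. By independence of increments,

$$\mathbb E(1-\hat D_{i+1})^2\le1-2e^{(\beta-r)h}\,\mathbb E\hat D_i+e^{(2\beta-2r+\theta^2)h}\,\mathbb E\hat D_i^2 .$$

The index $L=\lfloor T/h\rfloor$ is geometric and independent of $Y$. Since $\hat D_0=1$, we have $\mathbb E(1-\hat D_{L+1})^2=e^{\beta h}\mathbb E(1-\hat D_L)^2$. Therefore

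$$(e^{\beta h}-1)\mathbb E(1-\hat D_L)^2\le-2(e^{(\beta-r)h}-1)\mathbb E\hat D_L+(e^{(2\beta-2r+\theta^2)h}-1)\mathbb E\hat D_L^2 .$$

The process $Y$ is right-continuous and a.s. continuous at $T$, so $\hat D_L\to D$ a.s. as $h\to0$. Dividing by $h$, passing to the limit and simplifying, we obtain

$$\beta-2rd_1\le(\beta+\theta^2-2r)\,d_2. \tag{9}$$

If $\beta+\theta^2\ge2r$, then $d_2\le d_1$ and (9) give $d_1\ge\beta/(\beta+\theta^2)$. By (1), $M\le K$.

Now let $\beta+\theta^2<2r$. For $x\ge0$, put $\psi(x)=\mathbb P(\inf_{t\le T}\log Y_t<-x)$, so that $1-d_i=\int_0^\infty ie^{-ix}\psi(x)\,dx$. The strong Markov property at the first passage below $-x$, and the lack of memory of $T$, give the classical inequality $\psi(x+x')\ge\psi(x)\psi(x')$. Integrating it against $2e^{-2x}e^{-x'}$ yields

$$2(1-d_1)-(1-d_2)\ge(1-d_1)(1-d_2),$$

that is, $d_2\ge d_1/(2-d_1)$. Substituting this and $d_1=\beta/(rM)$ in (9), we find

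$$rM^2-(r+\beta+\theta^2/2)M+\beta\le0 .$$

The larger root of this quadratic is $n_1/(n_1-1)=K$, so $M\le K$. The quadratic is negative at 1 and positive at 2, so $K<2$.

**(c):** Let $0<\delta<1$ and $\lambda=\theta^2/(1-\delta)^2$. Put $N_t=\hat N_{\lambda t}$, where $\hat N$ is a Poisson process of unit rate. A stock with excess return $dN_t-\lambda\delta\,dt$ defines a complete market with

$$H_t=\delta^{N_t}e^{(\lambda(1-\delta)-r)t}.$$

Its Sharpe ratio is $\theta$. Put $k=(\beta+\theta^2)/r>1$ and $p_0=\theta^2/(\beta+\theta^2)$. The event $\Omega_0=\{\hat N_{\theta^2T}=0\}$ has probability $1-p_0$.

The process $Y$ increases between jumps, and $D\le Y_T$. Hence, as $\delta\to0$, almost surely

$$D\to\mathbf 1_{\Omega_0},\qquad SD=Y_T\to Y_*:=e^{(\beta+\theta^2-r)T}\mathbf 1_{\Omega_0}.$$

Both limits hold in $L^1$, the second because $\mathbb EY_*=\beta/r=\mathbb EY_T$. It follows that $M\to k$ and that, uniformly in $p\in[0,1]$,

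$$\Lambda_D(p)\to(p-p_0)^+,\qquad\Lambda_{SD}(p)\to\Lambda_{Y_*}(p).$$

The quantile function of $Y_*$ vanishes below $p_0$ and has right limit 1 at $p_0$. So $\Lambda_{Y_*}(p_0+x)\sim x$ as $x\downarrow0$.

Fix $x>0$ with $p_0+akx<1$. Take $\beta P=p_0+x$, $u=u_j$ and $\delta=1/j$, and let $j\to\infty$. By Lemma 1(ii) and (iii), $\beta\bar w\to kx$.

Let $w=a\bar w=C(y)$. Since $c_T^y\ge c_T^\nu$ and $S\ge1$,

$$\mathbb E[Dc^y_T]\le\mathbb E[Dc^\nu_T]+\mathbb E[SD(c_T^y-c_T^\nu)]=\beta\bar w\,(1/M+a-1).$$

By Lemma 1(iii), the left side is at least $\Lambda_D(\beta V(w))$. Hence $\limsup\beta V(w)\le p_0+x'$, where $x'=kx(a-1+1/k)$.

By Lemma 1(ii), $\beta m(w)\le\Lambda_{SD}(2^{1/j}\beta V(w))$ for large $j$. Therefore

$$\limsup_{j\to\infty}\frac{m(w)}{\bar w}\le\frac{\Lambda_{Y_*}(p_0+x')}{kx}.$$

The right side tends to $a-1+1/k$ as $x\downarrow0$, which proves (c). □

**Proof of Corollary 1.** Choose $\nu$ with $Mf(\nu)=\epsilon/r$, and put $P=g(\nu)$. Assumption 3 holds because $f(\nu)>0$, and $\bar w=\epsilon/r$. By Proposition 1(a), the optimal plan for $w=x+\epsilon/r$ keeps financial wealth nonnegative. By Theorem 2, its utility is $V_0(m(w))\ge V_0(x+\bar w/K)$. □

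### D Proof of Theorem 3

**(a):** Let $\tau$ be the first jump time of $N^+$. Put $p_0=\mathbb P(\tau<T)$ and $\alpha=\beta+2\lambda+r$. For an integer $i\ge1$, define $h>0$ and $\Delta>0$ by

$$\frac{ki}r(e^{rh}-1)=\frac1{3\alpha},\qquad \Delta=\frac{\beta e^{-\beta h}(1-e^{-2\lambda h})}{4\alpha}.$$

Both have exact order $1/i$ as $i\to\infty$. We can therefore fix $i$ with $2^{1-i}<\min\{\Delta,p_0\}$. Set $\beta P=p_0-2^{1-i}$. Take $u=u_j$, with $j$ so large that $2^{-1/j}(p_0-2^{-i})\ge\beta P$. None of these choices depends on $\delta$.

**Step 1: $w_0\le i\delta/r$.** Start with wealth $i\delta/r$. Consume nothing and hold $\pi=1/r$ until $\tau$ or the $i$-th jump of $N^-$, whichever comes first. Wealth stays nonnegative. If $\tau$ comes first, wealth is then at least $1/r$, and the investor consumes at rate 1 forever. The other case has probability $2^{-i}$. Hence $\beta W_0\ge2^{-1/j}(p_0-2^{-i})\ge\beta P$.

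**Step 2: Acceptable strategies cannot stake their minimum wealth.** Take an acceptable strategy. After a change on a null set, it is a predictable functional of the path of $(N^+,N^-)$. Fix $t$ and freeze the path up to $t$. By independence of increments, the continuation is almost surely a strategy in a copy of the market, with initial wealth $X_t$. It satisfies the welfare constraint at rational dates, and hence at all dates by right-continuity. Thus $X_t\ge\bar w$ a.s., and right-continuity gives this for all $t$ simultaneously.

The predictable set $\{\delta\pi_t>X_{t-}-\bar w\}$ therefore contains no jump time of $N^-$. By compensation it is $dt\otimes d\mathbb P$-null, so it contains no jump time of $N^+$ either. The same argument, with the two processes exchanged, applies to $\{\pi_t<-X_{t-}\}$. Hence, at every jump time,

$$-X_{t-}\le\pi_t\le(X_{t-}-\bar w)/\delta. \tag{10}$$

**Step 3: Utility before $\tau$.** Suppose that $\bar w\le kw_0$ along a sequence $\delta\to0$. By Step 1, $\bar w\le ki\delta/r$. Choose acceptable strategies with $X_0\le\bar w+\delta^2$, so that $X_0\to0$.

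By (10), a jump of $N^-$ at most doubles wealth. Thus $X_t+\int_0^tc_s\,ds\le X_0e^{rt}2^{N_t^-}$ for $t<\tau$. Since $u(c)\le\min\{c,1\}$,

$$\mathbb E[u(c_T);T\le\tau]\le\mathbb E\min\{1,\ \beta X_0e^{r\tau}2^{N_\tau^-}\}\to0. \tag{11}$$

**Step 4: Utility after $\tau$.** Let $\Omega_1$ be the event that $\tau\le h$ and $N_\tau^-=0$. It has probability $(1-e^{-2\lambda h})/2$. On $\Omega_1$, (10) gives

$$X_\tau\le X_0e^{rh}+\frac{X_0e^{rh}-\bar w}\delta\le\frac{ki}r(e^{rh}-1)+O(\delta)\le\frac1{2\alpha}$$

for small $\delta$. Given $\mathcal F_\tau$, consumption until the next jump is a deterministic function $\hat c$ of the elapsed time. Wealth must stay nonnegative however late that jump comes, so $\int_0^\infty e^{-rs}\hat c(s)\,ds\le X_\tau$. On $\Omega_1$, it follows that

$$\begin{aligned}\mathbb E\Big[\int_\tau^\infty e^{-\beta(t-\tau)}(1-u(c_t))\,dt\,\Big|\,\mathcal F_\tau\Big]&\ge\int_0^\infty e^{-(\beta+2\lambda)s}(1-u(\hat c(s)))\,ds\\&\ge\int_0^\infty e^{-\alpha s}(1-\hat c(s))\,ds\\&\ge\frac1\alpha-X_\tau\ \ge\ \frac1{2\alpha}.\end{aligned}$$

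Hence $\mathbb E[1-u(c_T);T>\tau]\ge\Delta$. Together with (11), this gives $\beta W_0\le p_0-\Delta+o(1)$. The right side is less than $\beta P$ for small $\delta$, which contradicts acceptability.

**(b):** Let $\gamma_*=1/(1-n_2)$, where $n_2$ is the negative root of $q_\theta$. Take $u(c)=c^{1-\gamma}/(1-\gamma)$ with $\gamma_*<\gamma<1$. For $\vartheta\in\{\theta,\theta'\}$, the Merton constant $k_\vartheta=-q_\vartheta(1-1/\gamma)$ is positive, so the unconstrained value is finite. By Merton (1969), the least cost of utility $v>0$ in the Black–Scholes market with Sharpe ratio $\vartheta$ is

$$e_\vartheta(v)=\big((1-\gamma)\,v\,k_\vartheta^{\gamma}\big)^{1/(1-\gamma)} .$$

An unconstrained investor reaches $W_0=1$ by consuming only after date 1 on $\{B_1\ge0\}$, with continuation utility $2e^\beta$ there. An acceptable plan must have $W_1\ge1$ on $\{B_1<0\}$. Therefore

$$w_0\le\mathbb E[H_1;B_1\ge0]\,e_\theta(2e^\beta),\qquad \bar w\ge\mathbb E[H_1;B_1<0]\,e_{\theta'}(1).$$

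As $\gamma\downarrow\gamma_*$, we have $k_\theta\to0$, whereas $k_{\theta'}\to\frac12(\theta^2-\theta'^2)\,n_2(n_2-1)>0$. Thus $w_0\to0$ while $\bar w$ stays bounded away from zero. □
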